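# On the Limits of Controller Reduction in Linear Quadratic Gaussian Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for controller reduction usually rest on a small-gain test. When no low-order controller passes the test, one designed with full knowledge of the plant might still work. We show that in the worst case none does. Fix a strictly proper, possibly unstable MIMO controller, and consider all plants that it stabilizes with closed-loop frequency response in prescribed open convex sets. Given a nominal plant in this class, we construct plants in the class, of unrestricted order, whose closed loops converge to the nominal one in $\mathcal H_2$. Their optimal order-$r$ LQG costs converge to the best nominal cost among order-$r$ controllers that stabilize the *entire class*. Moreover, each plant in the class has an order-$r$ stabilizer if and only if all have a common one. We then examine two bounds of Ren, Zheng, Fazel and Li. For a stable, strictly proper truncation error at a fraction $\rho$ of the stability margin, we improve their cost growth from $(1-\rho)^{-2}$ to $(1-\rho)^{-1}$. Explicit SISO plants, of order linear in the controller order, show that no method returning strictly proper controllers can improve this exponent or the constant in their balanced truncation threshold.

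## 1 Introduction

A controller of high order is often replaced by an approximation before it is implemented. For the normalized Linear Quadratic Gaussian (LQG) cost, Ren, Zheng, Fazel and Li [1] give guarantees for this step that require no observer structure. Let $K$ stabilize the plant $G$, and put $X=(I-GK)^{-1}G$. They show that a stable truncation error $\Delta$ with $\rho=\|X\|_\infty\|\Delta\|_\infty<1$ preserves stability, with a cost bound that grows as $(1-\rho)^{-2}$. For balanced truncation, it suffices that twice the sum of the discarded Hankel singular values be less than $1/\|X\|_\infty$. They also propose removing unstable controller modes.

These are sufficient conditions for particular algorithms. An example on which truncation fails does not show that they are the best available, because the designer knows the plant and may choose a very different controller. We therefore ask:

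1. *From the same closed-loop bounds, can any method guarantee a lower order, or fewer unstable poles, than the small-gain test allows?*
2. *How fast must the best reduced-order LQG cost grow as $\rho$ approaches one?*

**Our contributions.** Theorem 1 answers the first question for MIMO systems and arbitrary open convex bounds on the closed-loop frequency response. It constructs plants on which controllers of bounded order can, in the limit, do no better than controllers that stabilize every plant obeying the bounds. We do not bound the order of these plants. Their full-order LQG behavior is arbitrarily close to nominal: if $K$ is optimal for the nominal plant, it is nearly optimal for them. For weighted $\mathcal H_\infty$ bounds on $X$, the classical small-gain test then gives the exact worst-case order, and the number of unstable poles cannot be lowered within a fixed order budget (Corollary 2).

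The answer to the second question is $(1-\rho)^{-1}$, for stable, strictly proper errors and with the other norms in the cost bound kept bounded. Theorem 2 gives the MIMO upper bound. Theorem 3 gives a matching SISO lower bound against every controller of the reduced order. The same examples show that the threshold in [1, Corollary 1] is optimal among all methods returning strictly proper controllers, when the retained Hankel singular values exceed $1/\|X\|_\infty$ (Corollary 3).

### 1.1 Related work

The classical test for controller reduction asks for $\|X\Delta\|_{\mathcal L_\infty}<1$ and an unchanged number of unstable poles [2]. Glover [3] relates additive robustness to approximation with fewer unstable poles. The results closest to Theorem 1 are the converse theorems for small gain [4, Theorem 9.1], the $\nu$-gap [5] and integral quadratic constraints [6]. In these, the controller is fixed first and a destabilizing plant is chosen for it. Our plant is fixed first and must defeat all controllers of a given order. Similarly, cases of equality in the balanced truncation error bound [7] concern one algorithm.

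Lower bounds on the order of stabilizing controllers go back at least to Smith [8]. Ahmadi, Chaudhry, Narang and Tang [9] prove NP-hardness of static output feedback by gluing finitely many special instances, at separated frequencies, into one plant. Our construction also places many constraints in one plant. It treats dynamic controllers and a continuum of plants, and it stays inside the prescribed class. We compactify the set of controllers by their minors, as in Rosenthal [10].

Causality is known to improve robust $\mathcal H_2$ bounds [11]. Our Lemma 5 is a matrix, continuous-time counterpart of an estimate that follows on the disc from Littlewood's subordination theorem [12]. Its proof uses the minimax description of matrix phases; see [13].

### 1.2 Paper outline

Section 2 states the problem. Section 3 proves the general lower bound, and Section 4 applies it to small-gain tests. Section 5 improves the cost bound, and Section 6 gives the explicit examples. Section 7 concludes. Two technical proofs are in the appendix.

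### 1.3 Notation

A *plant* is a strictly proper real-rational $p\times m$ matrix, and a *controller* is a proper real-rational $m\times p$ matrix. Feedback is $u=Ky$, and stability is internal stability. The pole polynomial $d_K$ is the monic least common denominator of all minors of $K$. Its degree is the *order* of $K$, and $\nu(K)$ counts its roots in $\operatorname{Re}s>0$.

We write $\mathcal{RH}_\infty$ for the stable proper real-rational matrices, and $\mathcal{RH}_2$ for the strictly proper ones among them. On the imaginary axis, $\|F\|_\infty=\sup_\omega\|F(j\omega)\|$ and $\|F\|_2^2=\frac1{2\pi}\int\|F(j\omega)\|_{\rm F}^2\,d\omega$, where $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ are the spectral and Frobenius norms. The compactified frequency axis is $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$.

## 2 Preliminaries and Problem Statement

### 2.1 Closed-loop maps and coprime factors

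With $Y=(I-GK)^{-1}$ and $X=YG$, the closed-loop map and normalized LQG cost of [1] are
$$
T(G,K)=\begin{bmatrix}X&XK\\KX&KY\end{bmatrix},\qquad J(G,K)=\|T(G,K)\|_2^2 .
$$
We set $J=\infty$ if $K$ does not stabilize $G$. Finite cost forces $K$ to be strictly proper. Let $J_r(G)$ be the infimum of the cost over controllers of order at most $r$, and $J_*(G)$ the infimum over all controllers.

The closed-loop characteristic polynomial is the monic polynomial $\chi(G,K)=d_Gd_K\det(I-KG)$. For $K'=K+\Delta$ we have $I-K'G=(I-\Delta X)(I-KG)$, so
$$
\frac{\chi(G,K')}{\chi(G,K)}=\frac{d_{K'}}{d_K}\det(I-\Delta X). \tag{1}
$$

We recall the Youla parametrization [4, Chapters 5 and 12]. Let a strictly proper $K$ stabilize $G_0$. There are factorizations $G_0=NM^{-1}=\tilde M^{-1}\tilde N$ and $K=UV^{-1}=\tilde V^{-1}\tilde U$ over $\mathcal{RH}_\infty$ with
$$
\begin{bmatrix}\tilde V&-\tilde U\\-\tilde N&\tilde M\end{bmatrix}\begin{bmatrix}M&U\\N&V\end{bmatrix}=I, \tag{2}
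$$
and we may take both block matrices equal to $I$ at infinity. The plants stabilized by $K$ are exactly
$$
G[Q]=N_QM_Q^{-1},\qquad N_Q=N+VQ,\quad M_Q=M+UQ,\quad Q\in\mathcal{RH}_2 .
$$
This factorization is coprime, $X=N_Q\tilde V$, and
$$
T(G[Q],K)=T(G_0,K)+\begin{bmatrix}V\\U\end{bmatrix}Q\begin{bmatrix}\tilde V&\tilde U\end{bmatrix}. \tag{3}
$$
We also write $N_Z,M_Z$ when $Q$ is replaced by a constant complex matrix $Z$.

### 2.2 Problem statement

Fix a strictly proper controller $K$. A *specification* is an open set $\mathcal S\subset\overline{\mathbb R}\times\mathbb C^{(p+m)\times(m+p)}$ whose sections $\mathcal S_\omega$ are convex, with $\mathcal S_{-\omega}$ the complex conjugate of $\mathcal S_\omega$. It defines the class
$$
\mathcal G=\{G:\ K\text{ stabilizes }G,\ \ T(G,K)(j\omega)\in\mathcal S_\omega\text{ for all }\omega\in\overline{\mathbb R}\}.
$$
Finitely many strict weighted $\mathcal H_\infty$ bounds on $T$ or its blocks form a specification. Half-plane constraints, which carry phase information, may also be included.

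Call a controller *robust* if it stabilizes every plant in $\mathcal G$. For a nominal plant $G_0\in\mathcal G$, let
$$
J_r^{\rm rob}(G_0)=\inf\{J(G_0,K'):\ K'\text{ is robust and has order at most }r\},
$$
with $\inf\emptyset=\infty$. We ask whether a method that sees the plant can guarantee more than this on the members of $\mathcal G$ near $G_0$.

Let $\Omega$ be the set of $(\omega,Z)\in\overline{\mathbb R}\times\mathbb C^{p\times m}$ for which the right side of (3), evaluated at $j\omega$ with $Q=Z$, lies in $\mathcal S_\omega$. It is open and conjugate symmetric. Its sections $\Omega_\omega$ are convex and contain $0$. A plant $G[Q]$ belongs to $\mathcal G$ exactly when the graph of $\omega\mapsto Q(j\omega)$ lies in $\Omega$.

## 3 Robust stability and reduced-order LQG performance

### 3.1 A lower bound for all reduction methods

**Theorem 1.** *Let $K$ be strictly proper, let $\mathcal G$ be defined by a specification, and let $G_0\in\mathcal G$. There are plants $G_\ell\in\mathcal G$, $\ell\ge1$, with the following properties for every $r\ge0$.*

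*(a) $\|T(G_\ell,K)-T(G_0,K)\|_2\to0$ and $J_*(G_\ell)\to J_*(G_0)$.*

*(b) Suppose that, for infinitely many $\ell$, a controller $K_\ell$ of order at most $r$ stabilizes $G_\ell$. Then a subsequence converges, pointwise outside a finite set, to a robust controller $K_\infty$ of order at most $r$. Along this subsequence, $\nu(K_\ell)\ge\nu(K_\infty)$.*

*(c) $J_r(G_\ell)\to J_r^{\rm rob}(G_0)$ in $[0,\infty]$.*

The plants are obtained by adding narrow resonances to $G_0$. Each resonance makes the frequency response visit one value allowed by the specification, at negligible $\mathcal H_2$ cost. A controller of bounded order can adapt to such resonances near only finitely many frequencies. Elsewhere it must tolerate all the allowed values.

To take limits of controllers, we need a stability test that survives pole-zero cancellations and unbounded gains. For an $(m+p)\times m$ matrix $A$, let $\wedge A$ be the vector of its $m\times m$ minors. For a vector $\pi$ of real polynomials, define
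$$
f_\pi(s,Z)=\pi(s)^{\mathsf T}\wedge\!\begin{bmatrix}M_Z(s)\\N_Z(s)\end{bmatrix}.
$$
To a controller $K'$ we attach $\pi_{K'}=d_{K'}\wedge([I\ \ {-K'}]^{\mathsf T})$. Its entries are polynomials with no common root, of degree at most the order of $K'$. Write $f_{K'}$ for $f_{\pi_{K'}}$. By the Cauchy–Binet formula,
$$
f_{K'}(s,Z)=d_{K'}\det(M_Z-K'N_Z).
$$

**Lemma 1.**

*(i) For $\operatorname{Re}s\ge0$, the polynomial $f_\pi(s,\cdot)$ vanishes identically if and only if $\pi(s)=0$.*

*(ii) $K'$ stabilizes $G[Q]$ if and only if $f_{K'}(s,Q(s))\ne0$ for all $\operatorname{Re}s\ge0$.*

*(iii) $K'$ is robust if it stabilizes $G_0$ and*
$$
f_{K'}(j\omega,Z)\neq0\qquad\text{for all }\omega\in\mathbb R,\ Z\in\Omega_\omega. \tag{4}
$$

*Proof.* (i) The maximal minors of $\left[\begin{smallmatrix}I\\Z\end{smallmatrix}\right]$ are linearly independent polynomials in $Z$. The second block matrix in (2) is invertible at $s$, so it acts invertibly on vectors of minors.

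(ii) We have $f_{K'}(s,Q(s))=\chi(G[Q],K')\det M_Q/d_{G[Q]}$. By coprimeness, $\det M_Q/d_{G[Q]}$ has no zero or pole in $\operatorname{Re}s\ge0$.

(iii) Let $G[Q]\in\mathcal G$, and let $q$ be the order of $K'$. The stable functions $f_{K'}(s,tQ(s))/(s+1)^q$, $0\le t\le1$, equal $1$ at infinity. By convexity and (4), they have no imaginary zeros. The argument principle shows that their number of right half-plane zeros is independent of $t$. At $t=0$ it is zero. ∎

### 3.2 Construction of the plants

Each resonance must stay close to a line segment, so that it remains within the specification. The following functions are constructed in Appendix A.1.

**Lemma 2.** *For each integer $i\ge2$ there is a scalar $\varphi_i\in\mathcal{RH}_2$ such that $[0,1]\subset\varphi_i((0,\infty))$ and $\operatorname{dist}(\varphi_i(\zeta),[0,1])\le5/i$ for $\operatorname{Re}\zeta\ge0$.*

Let $E_i$ be the compact image under $\varphi_i$ of the closed right half-plane together with $\infty$. Let $O_i$ be the image of the open right half-plane. It is open and connected, and it contains $[0,1]$.

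A *probe* is a triple $(i,\omega,Z)$ with $0<\omega<\infty$ and $E_iZ\subset\Omega_\omega$. For fixed $i$, these pairs $(\omega,Z)$ form an open set. Every pair with $0<\omega<\infty$ and $Z\in\Omega_\omega$ gives a probe for large $i$, because the compact segment $[0,1]Z$ lies in $\Omega_\omega$.

Choose probes $(i_k,\omega_k,Z_k)$, $k\ge1$, with distinct frequencies, such that for each $i$ those with $i_k=i$ are dense in the corresponding open set. For $\eta>0$, put
$$
Q_{\ell,\eta}(s)=\sum_{k=1}^{\ell}\left[\varphi_{i_k}\!\Big(\frac{s-j\omega_k}{\eta}\Big)Z_k+\varphi_{i_k}\!\Big(\frac{s+j\omega_k}{\eta}\Big)\overline{Z_k}\right]\in\mathcal{RH}_2 .
$$

Fix $\ell$ and let $\eta\to0$. Then $\|Q_{\ell,\eta}\|_\infty$ stays bounded and $\|Q_{\ell,\eta}\|_2=O(\sqrt\eta)$. Since $\varphi_i(\zeta)=O(1/|\zeta|)$, we have, uniformly in $\operatorname{Re}s\ge0$,
$$
Q_{\ell,\eta}(s)=\begin{cases}\varphi_{i_k}\big((s-j\omega_k)/\eta\big)Z_k+O(\sqrt\eta),&|s-j\omega_k|\le\sqrt\eta,\ k\le\ell,\\[2pt] O(\sqrt\eta),&|s\pm j\omega_k|\ge\sqrt\eta\text{ for all }k\le\ell.\end{cases} \tag{5}
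$$
The conjugate formula holds near $-j\omega_k$.

The sets $\overline{\mathbb R}\times\{0\}$ and $\{\omega_k\}\times E_{i_k}Z_k$, $k\le\ell$, together with their conjugates, form a compact subset of $\Omega$. By (5), the graph of $Q_{\ell,\eta}$ eventually lies in any given neighborhood of it. We can therefore choose $\bar\eta_\ell\le1/\ell$ such that, for all $\eta\le\bar\eta_\ell$:

- the graph lies in a compact subset of $\Omega$ that depends only on $\ell$;
- the errors in (5) and $\|Q_{\ell,\eta}\|_2$ are at most $1/\ell$.

Given any $0<\eta_\ell\le\bar\eta_\ell$, set $Q_\ell=Q_{\ell,\eta_\ell}$ and $G_\ell=G[Q_\ell]\in\mathcal G$.

### 3.3 Limits of stabilizing controllers

**Lemma 3.** *For every such choice of $(\eta_\ell)$, Theorem 1(b) holds, and $K_\infty$ satisfies (4).*

*Proof.* Scale $\pi_{K_\ell}$ to a vector $\pi_\ell$ whose coefficients have Euclidean norm one. The degrees are at most $r$, so along a subsequence $\pi_\ell\to\pi\neq0$. We use Hurwitz's theorem: on a connected open set, a locally uniform limit of zero-free holomorphic functions is zero-free or identically zero.

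*Step 1: the probes exclude zeros.* Fix $k$. By Lemma 1(ii), the functions
$$
\zeta\mapsto f_{\pi_\ell}\big(j\omega_k+\eta_\ell\zeta,\ Q_\ell(j\omega_k+\eta_\ell\zeta)\big)
$$
have no zeros in $\operatorname{Re}\zeta>0$. By (5), they converge locally uniformly to $f_\pi(j\omega_k,\varphi_{i_k}(\zeta)Z_k)$. Hence the polynomial $t\mapsto f_\pi(j\omega_k,tZ_k)$ is identically zero or has no zero in $O_{i_k}$. By density and a second application of Hurwitz's theorem, the same alternative holds for every probe.

Let $\omega>0$ and $\pi(j\omega)\ne0$. By Lemma 1(i), $f_\pi(j\omega,Z)\neq0$ for some $Z$ in the open set $\Omega_\omega$. Apply the alternative to this $Z$. Since $0\in O_i$, we get $f_\pi(j\omega,0)\ne0$. Now apply it to an arbitrary $Z\in\Omega_\omega$. Since $1\in O_i$, we get $f_\pi(j\omega,Z)\ne0$. With conjugate symmetry, this proves
$$
f_\pi(j\omega,\cdot)\text{ has no zero in }\Omega_\omega,\text{ for all but finitely many }\omega\in\mathbb R. \tag{6}
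$$

*Step 2: the limit is a controller.* Since $(\infty,0)\in\Omega$, there is $\delta>0$ such that $\Omega_\omega$ contains the ball $\|Z\|<2\delta$ for all large $\omega$. For a matrix $P$ with $\|P\|<\delta$, put $Z=(V-PU)^{-1}(PM-N)$, evaluated at $j\omega$. Then $N_Z=PM_Z$, and $Z\to P$ uniformly in $P$ as $\omega\to\infty$. Thus (6) gives
$$
\pi(j\omega)^{\mathsf T}\wedge\!\begin{bmatrix}I\\P\end{bmatrix}\ne0\qquad\text{for all large }\omega\text{ and all }\|P\|<\delta. \tag{7}
$$

Let $d$ be the entry of $\pi$ corresponding to the first $m$ rows. It is the limit of the scaled polynomials $d_{K_\ell}$. Taking $P=0$ in (7) shows that $d\not\equiv0$. Up to sign, each entry of $K_\ell$ is an entry of $\pi_\ell$ divided by the scaled $d_{K_\ell}$. So, away from the roots of $d$, the $K_\ell$ converge to a real-rational matrix $K_\infty$, and $\pi=d\wedge([I\ \ {-K_\infty}]^{\mathsf T})$.

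Now (7) says that $\det(I-K_\infty(j\omega)P)\ne0$ whenever $\|P\|<\delta$. Hence $\|K_\infty(j\omega)\|\le1/\delta$ for large $\omega$, and $K_\infty$ is proper. Since $d$ is a common denominator of its minors, $d=c\,d_{K_\infty}$ for a nonzero polynomial $c$. Thus $K_\infty$ has order at most $r$, and $f_\pi=c\,f_{K_\infty}$. Roots of $d$ in the open right half-plane persist under perturbation, so $\nu(K_\ell)\ge\nu(K_\infty)$ for large $\ell$.

*Step 3: the limit is robust.* Suppose that $f_{K_\infty}(j\omega,Z)=0$ for some $\omega\in\mathbb R$ and $Z\in\Omega_\omega$. By Lemma 1(i), there is a complex line through $Z$ on which $f_{K_\infty}(j\omega,\cdot)$ is not identically zero. By Rouché's theorem on this line, the zero persists at all nearby frequencies. As $\Omega$ is open, this contradicts (6). So $K_\infty$ satisfies (4).

Finally, the zero-free functions $f_{\pi_\ell}(s,Q_\ell(s))$ converge locally uniformly in $\operatorname{Re}s>0$ to $c(s)f_{K_\infty}(s,0)$. This rational function is not identically zero, by (4). Hence $f_{K_\infty}(s,0)$ has no zeros in the open right half-plane, and (4) excludes zeros on the axis. By Lemma 1(ii) and (iii), $K_\infty$ stabilizes $G_0$ and is robust. ∎

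Applying Lemma 3 to a constant sequence shows that *every robust controller satisfies (4)*. Appendix A.2 uses this fact to prove the last ingredient.

**Lemma 4.** *Fix $\ell$ and let $\eta\to0$. Then $J_*(G[Q_{\ell,\eta}])\to J_*(G_0)$. Also, $J(G[Q_{\ell,\eta}],K')\to J(G_0,K')$ for every strictly proper robust $K'$.*

*Proof of Theorem 1.* By Lemma 4, applied to finitely many nearly optimal robust controllers, we can choose $\eta_\ell\le\bar\eta_\ell$ so that
$$
|J_*(G_\ell)-J_*(G_0)|\le1/\ell,\qquad J_r(G_\ell)\le J_r^{\rm rob}(G_0)+1/\ell\quad(r\le\ell).
$$
Together with (3), this proves (a) and the upper limit in (c). Lemma 3 gives (b).

If $\liminf J_r(G_\ell)$ is finite, choose controllers $K_\ell$ of order at most $r$ whose costs tend to this value along a subsequence. Pass to a further subsequence on which (b) holds and $Q_\ell(j\omega)\to0$ almost everywhere. Then $T(G_\ell,K_\ell)\to T(G_0,K_\infty)$ almost everywhere on the axis. Fatou's lemma gives
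$$
\liminf J_r(G_\ell)\ge J(G_0,K_\infty)\ge J_r^{\rm rob}(G_0).\qquad∎
$$

## 4 Controller reduction via small-gain tests

Theorem 1(b) immediately allows an exchange of quantifiers.

**Corollary 1.** *Let $\mathcal G$ be a nonempty class defined by a specification. Every plant in $\mathcal G$ has a stabilizing controller of order at most $r$ if and only if one controller of order at most $r$ stabilizes all of $\mathcal G$.*

We now specialize to bounds on $X$. Let $W$ be an $m\times m$ weight with $W,W^{-1}\in\mathcal{RH}_\infty$, and let
$$
\mathcal G_W=\{G:\ K\text{ stabilizes }G,\ \|XW^{-1}\|_\infty<1\}.
$$
The choice $W=\gamma I$ expresses the information used for stability in [1, Theorem 2]. Alternatively, let $X_0$ be the map $X$ of a given plant, and take a spectral factor with $W^*W=X_0^*X_0+\delta I$ on the axis. Condition (8) below is then the frequency-weighted test of [2], up to an arbitrarily small $\delta>0$.

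**Corollary 2.** *Let $K$ be strictly proper and $\mathcal G_W$ nonempty. A controller $K'$ stabilizes all of $\mathcal G_W$ if and only if*
$$
\|W(K'-K)\|_\infty\le1\quad\text{and}\quad\nu(K')=\nu(K). \tag{8}
$$
*Consequently:*

1. *The maximum over $G\in\mathcal G_W$ of the least order of a controller stabilizing $G$ equals the least order of a controller satisfying (8).*
2. *For every $r$ and all large $\ell$, each controller of order at most $r$ that stabilizes the plant $G_\ell$ of Theorem 1 has at least $\nu(K)$ poles in $\operatorname{Re}s>0$.*

*Proof.* Put $\Delta=K'-K$, and suppose first that $\|W\Delta\|_\infty\le1$. Then $K'$ and $K$ have the same principal parts at imaginary poles, so $d_{K'}/d_K$ is finite and nonzero on the axis. For $G\in\mathcal G_W$, the function
$$
\det(I-\Delta X)=\det(I-W\Delta XW^{-1})
$$
is nonzero on the extended axis and has winding number zero. By (1), $\chi(G,K')$ has no imaginary roots and exactly $\nu(K')-\nu(K)$ right half-plane roots. So under the norm bound, robustness is equivalent to $\nu(K')=\nu(K)$.

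It remains to show that a robust $K'$ obeys the norm bound. By (2), $M_Z-KN_Z=\tilde V^{-1}$. Hence
$$
f_{K'}(s,Z)=\frac{d_{K'}}{\det\tilde V}\det(I-\Delta N_Z\tilde V).
$$
Let $j\omega$ be a pole of neither $K$ nor $K'$. Then $V$ and $\tilde V$ are invertible there. As $Z$ ranges over $\Omega_\omega$, the matrix $N_Z\tilde VW^{-1}$ ranges over the whole open unit ball. So (4) forces $\|W\Delta(j\omega)\|\le1$, and this extends to all frequencies by rationality.

The two consequences follow from Corollary 1 and Theorem 1(b). ∎

**Remark 1 (LQG information alone permits no reduction).** Take $\mathcal S$ to be the whole space. Applying (8) with $W=\gamma I$ and $\gamma\to\infty$ shows that $K$ is the only robust controller. For large $\ell$, therefore, no controller of lower order than $K$ stabilizes $G_\ell$. This holds even if $G_0$ has a nearly optimal controller of very low order.

**Remark 2 (unstable modes in [1]).** Suppose that $(I-X\Delta)^{-1}$ is stable, with $\Delta=K'-K$. By (1), $d_{K'}/d_K$ then has no pole in $\operatorname{Re}s\ge0$, so every unstable pole of $K$ is a pole of $K'$. The hypotheses of [1, Theorem 1] imply this stability. It is also assumed in [1, Theorem 3], when read with the sign of $\Delta$ that its proof requires; the printed statement uses the opposite sign. With this reading, neither theorem can certify the removal of an unstable pole. Removal can still succeed on particular plants.

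## 5 A sharper bound on the perturbed LQG cost

The factor $(1-\rho)^{-2}$ in [1] comes from bounding $(I-X\Delta)^{-1}$ by its largest possible value at every frequency. Causality prevents this from being accurate over a wide band.

**Lemma 5.** *Let $L\in\mathcal{RH}_2$ be square, with $\|L\|_\infty\le\rho<1$. Then*
$$
\|L(I-L)^{-1}\|_2^2\le\frac{7}{1-\rho^2}\|L\|_2^2 .
$$

*Proof.* Put $R=L(I-L)^{-1}\in\mathcal{RH}_2$. Since $R-L=LR$, we have $\|R-L\|_2\le\rho\|R\|_2$. Expanding the square gives
$$
(1-\rho^2)\|R\|_2^2\le2\operatorname{Re}\langle L,R\rangle-\|L\|_2^2. \tag{9}
$$
The function $\operatorname{tr}(LR)$ is stable and $O(|s|^{-2})$, so its integral over the axis vanishes. Also $R=(I-L)^{-1}-I$, and $\operatorname{tr}(L^*-L)$ is imaginary. Therefore
$$
\operatorname{Re}\langle L,R\rangle=\frac1{2\pi}\int\operatorname{Re}\operatorname{tr}\big[(L^*-L)(I-L)^{-1}\big]\,d\omega .
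$$

At a fixed frequency, write $I-L=H+jS$ with $H,S$ Hermitian and $H\succ0$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $H^{-1/2}SH^{-1/2}$. Since $L^*-L=2jS$, the integrand equals $2\sum_k\mu_k^2/(1+\mu_k^2)$.

If $\mu_k>0$, then $x^*Sx\ge\mu_kx^*Hx$ on a subspace of dimension $k$. For a unit vector $x$ in this subspace, with $h=x^*Hx$,
$$
\|Lx\|^2\ge|x^*Lx|^2\ge(1-h)^2+\mu_k^2h^2\ge\frac{\mu_k^2}{1+\mu_k^2}.
$$
By the Courant–Fischer theorem, the last quantity is at most the square of the $k$th singular value of $L$. So the positive $\mu_k$ contribute at most $2\|L\|_{\rm F}^2$ to the integrand. The same argument applies to the negative ones. Thus $\operatorname{Re}\langle L,R\rangle\le4\|L\|_2^2$, and (9) gives the claim. ∎

**Theorem 2.** *Let a strictly proper $K$ stabilize $G$. Let $\Delta=K'-K\in\mathcal{RH}_2$ satisfy $\rho=\|X\|_\infty\|\Delta\|_\infty<1$, and put*
$$
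\kappa=\left\|\begin{bmatrix}X\\I+KX\end{bmatrix}\right\|_\infty\big\|\begin{bmatrix}X&Y\end{bmatrix}\big\|_\infty .
$$
*Then*
$$
\sqrt{J(G,K')}\le\sqrt{J(G,K)}+\kappa\left(1+\rho\sqrt{\frac7{1-\rho^2}}\right)\|\Delta\|_2 .
$$
*In particular, $J(G,K')\le2J(G,K)+16\kappa^2\|\Delta\|_2^2/(1-\rho^2)$.*

*Proof.* Stability follows from [1, Theorem 2]. Put $\Gamma=\Delta(I-X\Delta)^{-1}$. The identity $(I-GK')^{-1}=(I-X\Delta)^{-1}Y=Y+X\Gamma Y$ gives
$$
T(G,K')-T(G,K)=\begin{bmatrix}X\\I+KX\end{bmatrix}\Gamma\begin{bmatrix}X&Y\end{bmatrix}.
$$
With $L=X\Delta$, we have $\Gamma=\Delta+\Delta L(I-L)^{-1}$ and $\|L\|_2\le\|X\|_\infty\|\Delta\|_2$. Lemma 5 gives the first bound. The second follows from $\sqrt{1-\rho^2}+\sqrt7\rho\le\sqrt8$. ∎

## 6 Explicit examples for balanced and modal truncation

The plants of Theorem 1 may have very high order. In the SISO case, small explicit plants already determine the cost exponent and the truncation threshold.

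### 6.1 A family of SISO plants

Fix $r\ge0$, numbers $\sigma_1,\dots,\sigma_r>1$ and a scalar $F\in\mathcal{RH}_2$. For small $\varepsilon>0$, define
$$
K_\varepsilon=F+\sum_{i=1}^r(-1)^i\frac{2\sigma_i\varepsilon^{3i}}{s+\varepsilon^{3i}},\qquad
X_\varepsilon=\frac1{s+1}\prod_{i=0}^r\prod_{h=1}^2\frac{s-\varepsilon^{3i+h}}{s+\varepsilon^{3i+h}},\qquad
G_\varepsilon=\frac{X_\varepsilon}{1+K_\varepsilon X_\varepsilon}.
$$
The map $X$ of this loop is $X_\varepsilon$, and $Y=1+X_\varepsilon K_\varepsilon$. So $K_\varepsilon$ stabilizes $G_\varepsilon$, with $\|X\|_\infty=1$. If $K_\varepsilon$ has order $n$, then $G_\varepsilon$ has order at most $n+2r+3$.

**Theorem 3.** *For fixed data, the following hold for all sufficiently small $\varepsilon$.*

*(a) If $F(0)<-1$, no strictly proper controller of order at most $r$ stabilizes $G_\varepsilon$.*

*(b) If $F=-\rho/(s+1)$ with $0<\rho<1$, and all $\sigma_i=3/2$, then*
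$$
J(G_\varepsilon,K_\varepsilon)\le3,\qquad\kappa\le37,\qquad J_r(G_\varepsilon)\ge\frac1{4(1-\rho)} .
$$

In (b), truncating the mode $F$ leaves a controller of order $r$, with $\|X\|_\infty\|\Delta\|_\infty=\rho$ and $\|\Delta\|_2^2\le1/2$. The quantities $J(G,K)$, $\kappa$ and $\|\Delta\|_2$ in Theorem 2 are thus bounded by absolute constants. Its exponent is optimal, even if truncation is replaced by the best controller of the same order.

The proof shows that a stabilizing controller must spend all $r$ of its states at low frequency. Write a strictly proper stabilizing controller of order at most $r$ as $a/b$, with $b$ monic of degree exactly $r$. If necessary, multiply its coprime numerator and denominator by a power of $s+1$. Monic Hurwitz polynomials are positive on $(0,\infty)$, so (1) gives
$$
b(s)+X_\varepsilon(s)\big(K_\varepsilon(s)b(s)-a(s)\big)>0\qquad(s>0). \tag{10}
$$

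**Lemma 6.** *Suppose that such controllers $a/b$ stabilize $G_\varepsilon$ along a sequence $\varepsilon\to0$. Then $a\to0$ and $b\to s^r$ coefficientwise along a subsequence.*

*Proof.* We use a Newton polygon argument. Let $c_k\in\mathbb R^2$ be the coefficient of $s^k$ in $(a,b)$, so that $c_r=(0,1)$. Pass to a subsequence on which
$$
\frac{\log(|c_k|/\max_h|c_h|)}{\log\varepsilon}\to\alpha_k\in[0,\infty],
$$
and on which $c_k/|c_k|\to(u_k,v_k)$ whenever $\alpha_k<\infty$. At least one $\alpha_k$ is zero.

Call $x\in\mathbb R$ *regular* if $\alpha_k+kx$ has a unique minimizer $k(x)$. All but finitely many points are regular. The function $k(x)$ is locally constant and nonincreasing, and it drops strictly across each irregular point. For regular $x$ and $k=k(x)$,
$$
\frac{(a(\varepsilon^x),b(\varepsilon^x))}{|c_k|\varepsilon^{kx}}\to(u_k,v_k).
$$

For $0\le i\le r$ and $x\in(3i,3i+3)$, we have
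$$
K_\varepsilon(\varepsilon^x)\to\lambda_i:=F(0)+\sum_{h=1}^i(-1)^h2\sigma_h .
$$
On the three open unit subintervals of $(3i,3i+3)$, the limits of $X_\varepsilon(\varepsilon^x)$ are $1,-1,1$. We choose an index $k_i$ as follows.

- If $3i+1$ or $3i+2$ is regular, let $k_i$ be the value of $k(\cdot)$ at such a point. Take limits in (10) at $s=\varepsilon^x$, with $x$ slightly to either side of it. This gives $v_{k_i}\ge|u_{k_i}-\lambda_iv_{k_i}|$. Hence $v_{k_i}>0$ and $|u_{k_i}/v_{k_i}-\lambda_i|\le1$.
- Otherwise, let $k_i=k(x)$ for some regular $x\in(3i+1,3i+2)$.

By monotonicity, $k_{i-1}\ge k_i$. If both indices come from the first case, they differ because $|\lambda_i-\lambda_{i-1}|=2\sigma_i>2$. If either comes from the second case, they differ because an irregular point separates the chosen points. Thus $r\ge k_0>k_1>\dots>k_r\ge0$, and $k_0=r$.

For some $x>0$ we therefore have $\alpha_k-\alpha_r>(r-k)x>0$ for all $k<r$. Since $|c_r|=1$, this gives $c_k\to0$ for $k<r$. ∎

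*Proof of Theorem 3.* At each fixed $s\neq0$ with $\operatorname{Re}s\ge0$, we have $X_\varepsilon(s)\to1/(s+1)$ and $K_\varepsilon(s)\to F(s)$.

(a) Choose $s_0>0$ with $1+F(s_0)/(s_0+1)<0$. Suppose that stabilizing controllers exist along a sequence $\varepsilon\to0$. By Lemma 6, along a subsequence the left side of (10) at $s_0$ tends to $s_0^r(1+F(s_0)/(s_0+1))<0$. This is a contradiction.

(b) At any frequency, all but at most one of the factors $w_i=\varepsilon^{3i}/(s+\varepsilon^{3i})$ are within $\varepsilon^{3/2}$ of $1$ or $0$. Those near $1$ come first, and those near $0$ come last. Up to an error $3r\varepsilon^{3/2}$, the alternating sum $K_\varepsilon-F$ therefore equals $0$, $-3$, $-3w_i$ or $-3(1-w_i)$. Each has modulus at most $3$. So $\|K_\varepsilon\|_\infty\le5$ for small $\varepsilon$, and $\kappa\le1+6^2$.

The functions $K_\varepsilon$ and $X_\varepsilon$ are uniformly bounded and converge in $\mathcal H_2$. Hence
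$$
\lim J(G_\varepsilon,K_\varepsilon)\le\tfrac12+\tfrac12\rho^2+\tfrac12\rho^2(1+\rho)^2<3 .
$$

Finally, take any finite-cost controllers of order at most $r$ along a sequence $\varepsilon\to0$. By Lemma 6, along a subsequence they tend to zero at every nonzero frequency. The upper left block of their closed loops then tends to $(s+1)/(s^2+2s+1-\rho)$. By Fatou's lemma,
$$
\liminf_{\varepsilon\to0}J_r(G_\varepsilon)\ge\left\|\frac{s+1}{s^2+2s+1-\rho}\right\|_2^2=\frac{2-\rho}{4(1-\rho)}>\frac1{4(1-\rho)}.\qquad∎
$$

### 6.2 The balanced truncation threshold

With $\gamma=\|X\|_\infty$, the threshold in [1, Corollary 1] for a stable controller is $2\gamma\sum_{i>r}\sigma_i<1$. Immediately beyond it, every strictly proper controller of order $r$ can fail.

**Corollary 3.** *Let $\gamma>0$, $1\le r<n$ and $\sigma_1\ge\dots\ge\sigma_n>0$ satisfy*
$$
\gamma\sigma_r>1,\qquad2\gamma\sum_{i>r}\sigma_i>1 .
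$$
*There are a stable, strictly proper SISO controller $K$ of order $n$, with Hankel singular values arbitrarily close to $\sigma_1,\dots,\sigma_n$, and a plant $G$ of order at most $n+2r+3$, such that $K$ stabilizes $G$ with $\|X\|_\infty=\gamma$, but no strictly proper controller of order at most $r$ stabilizes $G$.*

*Proof.* The scaling $(G,K)\mapsto(\gamma G,K/\gamma)$ reduces the claim to $\gamma=1$. Apply Theorem 3(a) with
$$
F=-\sum_{i>r}\frac{2\sigma_i\beta_i}{s+\beta_i}
$$
for distinct $\beta_i>0$, and put $\beta_i=\varepsilon^{3i}$ for $i\le r$. The controller $K_\varepsilon$ has a realization with $A=-\operatorname{diag}(\beta_i)$, $B_i=\sqrt{2\sigma_i\beta_i}$ and $C_i=\pm B_i$. Its two Gramians have diagonal entries $\sigma_i$ and off-diagonal entries of modulus
$$
\frac{2\sqrt{\sigma_i\sigma_k\beta_i\beta_k}}{\beta_i+\beta_k}.
$$
Choose the poles of $F$ with large ratios, and then choose $\varepsilon$ small. Both Gramians are then arbitrarily close to $\operatorname{diag}(\sigma_i)$. ∎

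Strict properness is required for finite LQG cost, and it matters here. With direct feedthrough, Hankel norm approximation achieves error at most $\sum_{i>r}\sigma_i$ [14].

## 7 Conclusion

Under open convex bounds on the closed-loop frequency response, with plant order unrestricted, knowing the plant does not lower the worst-case order of a stabilizing controller. For weighted bounds on $X$, the classical small-gain test gives this order exactly. The cost exponent in [1] can be lowered from two to one and no further, and the constant in its balanced truncation threshold is optimal for strictly proper controllers. Two questions remain: how many plant states Theorem 1 needs for a given accuracy, and what the best constant is in Lemma 5.

## Appendix A: Technical proofs

### A.1 Proof of Lemma 2

Let $\psi(\zeta)=\frac1i\sum_{k=1}^i(1+\zeta/i^{2k})^{-1}$. For $\operatorname{Re}u\ge0$,
$$
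|(1+u)^{-1}|\le\min\{1,1/|u|\},\qquad|(1+u)^{-1}-1|\le|u| .
$$
For a given $\zeta$ with $\operatorname{Re}\zeta\ge0$, at most one $k$ satisfies $1/i<|\zeta|/i^{2k}<i$. Every other summand is within $1/i$ of $0$ or $1$. Thus $|\psi|\le1$ and $\operatorname{dist}(\psi,[0,1])\le2/i$. Put
$$
\varphi_i(\zeta)=\Big(1+\frac2i\Big)\psi(\zeta)-\frac1{i(1+\tau\zeta)} .
$$
Its distance from $[0,1]$ is at most $5/i$, and $\varphi_i(0)>1$. For small $\tau>0$, the limit of $\zeta\varphi_i(\zeta)$ as $\zeta\to+\infty$ is negative. The intermediate value theorem finishes the proof. ∎

### A.2 Proof of Lemma 4

Write $Q=Q_{\ell,\eta}$. As $\eta\to0$, it stays uniformly bounded, and it tends to zero in $\mathcal H_2$ and at all but finitely many frequencies. Put $A_Q=\left[\begin{smallmatrix}N_Q\\M_Q\end{smallmatrix}\right]$.

*Cost of a robust controller.* Let $K'=(\tilde V')^{-1}\tilde U'$ be a left coprime factorization over $\mathcal{RH}_\infty$. Then
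$$
T(G[Q],K')=A_Q(\tilde V'M_Q-\tilde U'N_Q)^{-1}\begin{bmatrix}\tilde V'&\tilde U'\end{bmatrix}-\begin{bmatrix}0&0\\I&0\end{bmatrix}.
$$
The matrix $\tilde V'M_Z-\tilde U'N_Z$ is invertible throughout $\Omega$. At finite frequencies this follows from (4), and at infinity the matrix equals $\tilde V'(\infty)$. The graphs of $Q$ lie in a fixed compact subset of $\Omega$, so the inverses are uniformly bounded. The identity $D^{-1}-D_0^{-1}=D^{-1}(D_0-D)D_0^{-1}$ then gives
$$
\|T(G[Q],K')-T(G_0,K')\|_2=O(\|Q\|_2)\to0 .
$$

*Optimal cost.* Put $B_Q=[\tilde N+Q\tilde V\ \ \ \tilde M+Q\tilde U]$. The Youla parametrization of the controllers of $G[Q]$ gives
$$
J_*(G[Q])=\inf_R\|T(G[Q],K)+A_QRB_Q\|_2^2,
$$
where $R$ ranges over $\mathcal{RH}_2$ or, equivalently, its closure in $\mathcal H_2$. Holding $R$ fixed and using dominated convergence shows that $\limsup J_*(G[Q])\le J_*(G_0)$.

For the other direction, take a sequence $\eta\to0$ realizing the lower limit, with asymptotic minimizers $R_\eta$. By (2),
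$$
\begin{bmatrix}-\tilde U&\tilde V\end{bmatrix}A_Q=I,\qquad B_Q\begin{bmatrix}-U\\V\end{bmatrix}=I .
$$
So $R_\eta$ is bounded in $\mathcal H_2$, and a subsequence converges weakly to some $R$. For every $\Phi\in\mathcal L_2$, dominated convergence gives $A_Q^*\Phi B_Q^*\to A_0^*\Phi B_0^*$ in $\mathcal L_2$. Hence $A_QR_\eta B_Q\to A_0RB_0$ weakly. Weak lower semicontinuity of the norm yields $\liminf J_*(G[Q])\ge J_*(G_0)$. ∎
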